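# Moving the Knife: Sound and Complete Constraints for Single-Pass Moving-Knife Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language Slice of Bertram, Levinson, and Hsu describes loop-free cake-cutting protocols built from discrete queries, and has a sound and complete translation into logical constraints. It cannot express *moving-knife* protocols, whose correctness can depend on every position that a knife has passed.

We add continuously moving knives, with guards affine in their positions and in the agents' values, and translate programs into quantifier-free real arithmetic. The translation is sound for all programs. It is complete for *single-pass* programs, in which no stretch of cake is crossed twice by knives that move jointly with other knives. This class includes all one-knife programs and the procedures of Austin and Stromquist, and envy-freeness is decidable for it. With linear arithmetic the problem is coNEXPTIME-complete, and in coNP for boundedly many agents and knives per step. If two crossings are allowed, envy-freeness is not recursively enumerable, even for two agents.

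**Keywords:** Fair division, automated verification, moving knives

## 1 Introduction

A referee slides a knife along a cake until somebody calls "stop". What does the referee learn? The caller likes the current position, and nobody liked any earlier one. The second fact concerns a continuum of points. Can a solver still check such a protocol against all preferences?

For discrete protocols, verification is well understood. Bertram, Levinson, and Hsu [4] introduced Slice, a language based on the Robertson–Webb queries. Their main theorem says that a program evaluates to a value exactly when an associated first-order constraint holds. Bertram, Lai, and Hsu [3] then removed the valuation functions from these constraints, showing that envy-freeness is decidable for Slice programs with linear arithmetic.

### 1.1 Moving-Knife Protocols: Challenges and Complexity

Several classical protocols lie outside both results. Stromquist's procedure [13] gives three agents an envy-free division of the whole cake into connected pieces, which no finite discrete protocol can do [14]. The authors of [4] mention moving knives and expect their development to carry over to other query models with small changes.

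Two difficulties arise. The decision procedure of [3] replaces a valuation by a simple one that agrees with it at finitely many points, but this can change where a knife stops. Moreover, two knives that move together relate the valuations on different parts of the cake. We will see that such relations can encode integer multiplication.

### 1.2 Our Work: Verifying Protocols with Continuous Motion

We extend Slice with one construct, the *sweep*, which moves knives monotonically subject to guards. An execution is *single-pass* if the stretches crossed by jointly constrained knives do not overlap. Queries and one-knife sweeps may revisit the cake freely.

We prove soundness of a new constraint translation for all executions, and completeness for single-pass executions. For loop-free programs with $n$ agents and at most $k$ jointly constrained knives per sweep, we obtain the following.

| Programs | Checking envy-freeness |
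|---|---|
| single-pass, polynomial arithmetic | decidable |
| single-pass, linear arithmetic | coNEXPTIME-complete, already for $k=1$ or for $n=2$ |
| the same, with $n$ and $k$ bounded | in coNP |
| linear, $n=k=2$, each point crossed at most twice | not recursively enumerable |

The last line shows that "single" cannot be relaxed to "double" by any computable translation into a logic with a complete proof system.

**Outline.** After preliminaries and an example (Section 2), we make four contributions:

- We define sweeps and their semantics (Section 3).
- We give the translation, with its soundness and completeness theorems (Section 4).
- We write classical protocols as single-pass programs (Section 5).
- We determine the complexity and the limits of verification (Section 6).

Sections 7 and 8 cover related work and open directions. Proofs are in Appendix A.

## 2 Verifying Moving Knives: Preliminaries and a Toy Example

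### 2.1 Mathematical Preliminaries

**Valuations.** The cake is $[0,1]$ and the agents are $1,\dots,n$. As in [4], each valuation $V_a$ is normalized, non-negative, additive, and continuous. Equivalently, $V_a[x,y]=F_a(y)-F_a(x)$, where $F_a$ is continuous and nondecreasing with $F_a(0)=0$ and $F_a(1)=1$. Setting $F_0(x)=x$, we identify a valuation set with its *curve*
$$\gamma=(F_0,F_1,\dots,F_n):[0,1]\to\mathbb R^{n+1}.$$

**Monotone paths.** Let $C$ be a convex cone containing $0$. A continuous path $z:[0,1]\to\mathbb R^d$ is *$C$-monotone* if $z(t)-z(s)\in C$ whenever $s\le t$. Every curve is $K$-monotone for
$$K=\{0\}\cup\{z\in\mathbb R^{n+1}: z_0>0,\ z_1,\dots,z_n\ge0\}.$$
Conversely, a $K$-monotone polygonal path from $p$ to $q$ has the same image as a continuous, piecewise linear, coordinatewise nondecreasing function $g$ on $[p_0,q_0]$ with $g_0(x)=x$. This holds because every nonzero step increases coordinate $0$.

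**Allocations.** A piece is a tuple of intervals, and its value is the sum of their values. An allocation $(P_1,\dots,P_n)$ is *envy-free* if $V_a(P_a)\ge V_a(P_b)$ for all $a,b$. Cake may be left unallocated.

### 2.2 Toy Example: Stromquist's Procedure

Two knives $x\le y$ move right, with $x$ starting at $0$. Knife $y$ stays at the median of the three agents' halfway points of $[x,1]$. Everything stops as soon as some agent considers $[0,x]$ a best piece. That agent takes it. Of the other two, the one with the earlier halfway point takes $[x,y]$, and the last takes $[y,1]$.

Recording only the stopping condition is not enough to verify this. For uniform valuations, $(x,y)=(1/2,3/4)$ has $y$ at the median and makes $[0,x]$ a best piece, yet it produces envy. The constraint must also say that the knives did not stop earlier.

### 2.3 Reducing Motion to Constraint Satisfiability

We treat the unknown valuations as an unknown monotone path. A query forces the path through a point, and a moving knife confines it to a region cut out by hyperplanes. Since the cells of that region are convex, the path can be straightened into a polygon with boundedly many vertices. Those vertices become the variables of the constraint.

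## 3 A Language for Moving Knives

### 3.1 Language Syntax

We keep the typed first-order language of [4]: constants, variables, primitive operations, let-bindings, tuples, projections, conditionals, and
$$\mathsf{cake},\quad \mathsf{left}\ e,\quad \mathsf{right}\ e,\quad \mathsf{divide}(e_1,e_2),\quad \mathsf{eval}_a(e),\quad \mathsf{mark}_a(e_1,e_2).$$
Numerical constants are rational. The primitive operations are $+,-,\times$, comparisons, and Boolean connectives. We add
$$\mathsf{sweep}\ (x_1\,\delta_1\,e_1,\ \dots,\ x_k\,\delta_k\,e_k)\ \mathsf{while}\ \varphi\ \mathsf{until}\ \psi .$$
Knife $x_j$ starts at $e_j$ and has direction $\delta_j\in\{+1,-1\}$, also written $\uparrow,\downarrow$. The *guards* $\varphi,\psi$ are Boolean combinations of comparisons with $0$ of terms
$$t+\sum_{j=1}^k\sum_{a=0}^n t_{j,a}\,F_a(x_j),$$
where $t$ and the $t_{j,a}$ are polynomials in real variables bound outside the sweep. A guard can thus mention $V_a[x_i,x_j]$. After an eval query, it can also mention $V_a[l,x_j]$ for a previously computed point $l$.

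A program is *linear* if every product, including those in guards, has a numerical constant as a factor. Its *size* $N\ge n$ counts symbols, bits of constants, and the scalar components of each subexpression's type.

### 3.2 Operational Semantics

The existing big-step rules are unchanged. In particular, $\mathsf{eval}_a([l,r])$ returns $V_a[l,r]$, and $\mathsf{mark}_a(l,v)$ returns any $r\in[l,1]$ with $V_a[l,r]=v$. For $l\le m\le r$, $\mathsf{divide}([l,r],m)$ returns $([l,m],[m,r])$.

A *motion* is a continuous $\xi:[0,1]\to[0,1]^k$ with every $\delta_j\xi_j$ nondecreasing. A sweep may evaluate to $\xi(1)$ for any motion such that:

1. each $e_j$ evaluates to $\xi_j(0)$;
2. $\varphi$ holds at $\xi(t)$ whenever $\xi(t)\ne\xi(1)$;
3. $\psi$ holds at $\xi(1)$.

The usual instruction, to maintain $\chi$ and stop the first time $\psi$ holds, is
$$\mathsf{keep}\ \chi\ \mathsf{stop}\ \psi\ \triangleq\ \mathsf{while}\ \chi\wedge\neg\psi\ \mathsf{until}\ \chi\wedge\psi .$$

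An *execution* is a derivation of a value under some valuation set. Following [4], a program is *envy-free* if every execution returns an envy-free allocation.

### 3.3 Single-Pass Programs

A sweep is *free* if $\varphi$ is the constant $\mathsf{true}$. Otherwise it is *solo* if it has one knife, and *coupled* if it has several. The *track* of a knife is the open interval between its starting and stopping points.

**Definition 3.1.** An execution is *single-pass* if the tracks of all knives of its coupled sweeps are pairwise disjoint. A program is single-pass if all of its executions are.

Every program without coupled sweeps is single-pass. From now on, $k$ denotes the largest number of knives in a coupled sweep of the program, or $1$ if there is none.

## 4 Constraint Generation, Soundness, and Completeness

Fix a closed, well-typed program $e$.

### 4.1 Constructing the Constraints

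**The discrete part.** Each subexpression occurrence $u$ receives a Boolean variable $\mathit{act}_u$, saying that $u$ is evaluated, and a tuple of variables $\rho_u$ for its value. Each eval or mark receives two *samples* $p,q\in\mathbb R^{n+1}$. Each sweep receives samples $p^j,q^j$ for every knife, and we write $p_u,q_u$ for their concatenations. Samples stand for points of the curve.

For a guard $\varphi$, let $\varphi(z)$ be the result of replacing $F_a(x_j)$ by $z^j_a$, and each program variable by the $\rho$ of its defining expression.

The formula $\mathrm{disc}(e)$ asserts the following. The root is active. A child is active exactly when its parent is, except that a branch of a conditional also needs the matching value of the test. Every sample has coordinate $0$ in $[0,1]$. Finally, each active $u$ satisfies its clause below, where $\rho_i$ is the value of its $i$th child.

| $u$ | Clause |
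|---|---|
| constant, $\mathsf{cake}$ | $\rho_u$ is that value |
| variable | $\rho_u$ is the $\rho$ of its defining expression |
| operation, tuple, projection, $\mathsf{left}$, $\mathsf{right}$ | $\rho_u$ is the result on $\rho_1,\rho_2,\dots$ |
| let | $\rho_u=\rho_2$ |
| conditional | $\rho_u=\rho_2$ if $\rho_1$, and $\rho_u=\rho_3$ otherwise |
| divide | with $\rho_1=[l,r]$: $\ l\le\rho_2\le r$ and $\rho_u=([l,\rho_2],[\rho_2,r])$ |
| $\mathsf{eval}_a$ | $\rho_1=[p_0,q_0]$ and $\rho_u=q_a-p_a$ |
| $\mathsf{mark}_a$ | $\rho_1=p_0\le q_0=\rho_u$ and $q_a-p_a=\rho_2$ |
| sweep | $p^j_0=\rho_j$ and $\delta_j(q^j_0-p^j_0)\ge0$ for all $j$; $\ \psi(q_u)$; $\ \rho_u=(q^j_0)_j$ |

The next lemma is the soundness and completeness theorem of [4] in this notation, with motions left as a side condition.

**Lemma 4.1.** *Fix a curve $\gamma$.*

*(a) Every execution under $\gamma$ gives a model of $\mathrm{disc}(e)$ that records its values, and whose active samples lie on $\gamma$.*

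*(b) Suppose the active samples of a model of $\mathrm{disc}(e)$ lie on $\gamma$. Suppose also that each active sweep has a motion from $(p^j_0)_j$ to $(q^j_0)_j$ satisfying condition 2. Then the model records an execution under $\gamma$.*

**Paths.** Let $\theta(z)$, for $z\in\mathbb R^d$, be a Boolean combination of comparisons with $0$ of affine functions $h_1,\dots,h_m$. It may contain parameters. Put $M=(2m+1)^d$. With fresh vectors $w_0,\dots,w_{2M}$, let $\mathrm{Path}(\theta,C,p,q)$ be the conjunction of:

- $w_0=p$, $w_{2M}=q$, and $w_{i+1}-w_i\in C$ for all $i<2M$;
- $\theta(w_i)$ for all $i$;
- for every odd $i$, every $i'=i\pm1$, and every $h\in\{h_1,\dots,h_m\}$,
$$\big(h(w_{i'})>0\Rightarrow h(w_i)>0\big)\wedge\big(h(w_{i'})<0\Rightarrow h(w_i)<0\big).$$

**Lemma 4.2.** *Fix $p$, $q$, the parameters, and a convex cone $C\ni0$. If some $C$-monotone path from $p$ to $q$ satisfies $\theta$ throughout, then $\mathrm{Path}(\theta,C,p,q)$ is satisfiable. Conversely, in any solution, the polygon through $w_0,\dots,w_{2M}$ is such a path.*

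**The full constraint.** One formula in $z\in\mathbb R^{n+1}$ collects what the samples and solo sweeps require of the curve:
$$G(z)\triangleq\bigwedge_{u}\ \bigwedge_{s\text{ sample of }u}\big(\mathit{act}_u\wedge z_0=s_0\Rightarrow z=s\big)\ \wedge\bigwedge_{u\text{ solo}}\big(\mathit{act}_u\wedge\delta_u p_{u,0}\le\delta_u z_0<\delta_u q_{u,0}\Rightarrow\varphi_u(z)\big).$$
A coupled sweep $u$ traces a path in a product of copies of $\mathbb R^{n+1}$, one *block* $z^j$ per knife. Set
$$C_u\triangleq\prod_j\delta_jK,\qquad \theta_u(z)\triangleq\bigwedge_jG(z^j)\wedge\big(z=q_u\vee\varphi_u(z)\big).$$
Including $G$ here ensures that straightening a coupled sweep respects every query and solo sweep on its tracks. The *constraint of $e$* is
$$c(e)\triangleq\mathrm{disc}(e)\wedge\mathrm{Path}(G,K,\mathbf 0,\mathbf 1)\wedge\bigwedge_{u\text{ coupled}}\big(\mathit{act}_u\Rightarrow\mathrm{Path}(\theta_u,C_u,p_u,q_u)\big).$$
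Let $\mathrm{sep}(e)$ say that the tracks of the active coupled knives are pairwise disjoint. This only compares the numbers $p^j_0$ and $q^j_0$.

Both formulas are quantifier-free, contain no valuation symbols, and are linear when $e$ is. Each use of $\mathrm{Path}$ has $m\le N^{O(1)}$ and $d\le k(n+1)$. So both formulas can be computed in time $N^{O(kn)}$.

### 4.2 Soundness

**Theorem 4.3 (Soundness).** *If $e$ has an execution with result $v$, then $c(e)$ has a model with $\rho_e=v$. This model satisfies $\mathrm{sep}(e)$ if and only if the execution is single-pass.*

In particular, validity of $c(e)\Rightarrow\mathrm{sep}(e)$ is a decidable sufficient condition for $e$ to be single-pass.

### 4.3 Completeness

Since the constraint does not mention valuations, the converse has to construct them.

**Theorem 4.4 (Completeness).** *If $c(e)\wedge\mathrm{sep}(e)$ has a model with $\rho_e=v$, then $e$ has a single-pass execution with result $v$. The valuations can be taken to have piecewise constant densities with $N^{O(kn)}$ pieces.*

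### 4.4 Verifying Envy-Freeness

If $e$ returns an allocation, let $e'$ be the Boolean program that runs $e$, asks every agent to evaluate every piece, and returns whether there is no envy. It has polynomial size and the same sweeps as $e$. Applying both theorems to $e'$ gives the following.

**Corollary 4.5.**

*(a) For any $e$, if $c(e')\wedge\neg\rho_{e'}$ is unsatisfiable, then $e$ is envy-free.*

*(b) For any $e$, the formula $c(e')\wedge\mathrm{sep}(e')\wedge\neg\rho_{e'}$ is satisfiable if and only if $e$ has a single-pass execution with envy.*

*Hence, by the decidability of real arithmetic [15], envy-freeness of single-pass programs is decidable.*

The same argument covers any postcondition computed by a sweep-free expression, such as proportionality, equitability, or disjointness.

## 5 Moving-Knife Protocols in the Language

We display only the sweeps, since the remaining steps are ordinary Slice code.

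**Dubins–Spanier [8].** With remaining agents $B$ and remaining cake $[l,1]$, a round is the solo sweep
$$\mathsf{sweep}\ (x\uparrow l)\ \mathsf{keep}\ \mathsf{true}\ \mathsf{stop}\ \textstyle\bigvee_{a\in B}V_a[l,x]\ge1/n .$$

**Surplus [5].** The version in [4] discards the cake between the two agents' halfway marks $m_1\le m_2$. The original procedure gives both agents the same fraction of it. With $s_a=V_a[m_1,m_2]$, this is the free, nonlinear sweep
$$\mathsf{sweep}\ (x\uparrow m_1)\ \mathsf{while}\ \mathsf{true}\ \mathsf{until}\ x\le m_2\wedge s_2V_1[m_1,x]=s_1V_2[x,m_2].$$

**Austin [1].** With $m=\mathsf{mark}_1(0,1/2)$, the procedure runs
$$\mathsf{sweep}\ (x\uparrow0,\ y\uparrow m)\ \mathsf{keep}\ V_1[x,y]=\tfrac12\wedge x\le m\ \mathsf{stop}\ V_2[x,y]=\tfrac12 .$$
The tracks lie on opposite sides of $m$, so the program is single-pass.

**Stromquist [13].** Let $m$ be the median of the three marks $\mathsf{mark}_a(0,1/2)$. Let $\chi$ say that $x\le y$, that at least two agents have $V_a[x,y]\ge V_a[y,1]$, and that at least two have $V_a[x,y]\le V_a[y,1]$. The sweep is
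$$\mathsf{sweep}\ (x\uparrow0,\ y\uparrow m)\ \mathsf{keep}\ \chi\ \mathsf{stop}\ \textstyle\bigvee_a\big(V_a[0,x]\ge V_a[x,y]\wedge V_a[0,x]\ge V_a[y,1]\big).$$
If $x$ reaches $m$, an agent whose mark is at most $m$ values $[0,x]$ at $1/2$ or more, which stops the sweep. So $x$ never passes $m$, and this program is single-pass too.

## 6 Complexity and Limits of Verification

### 6.1 Single-Pass Programs

**Theorem 6.1.** *Deciding whether a linear program has a single-pass execution with envy is NEXPTIME-complete, and is in NP when $n$ and $k$ are bounded. Hardness holds for single-pass programs with just one sweep, in each of two cases: the sweep has one knife, or there are two agents.*

Since $\mathrm{NP}\ne\mathrm{NEXPTIME}$ [16], no polynomial-time translation into quantifier-free linear arithmetic can be sound and complete for envy-freeness, even with one knife. This conclusion needs no complexity assumption.

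### 6.2 Beyond a Single Pass

**Theorem 6.2.** *The set of envy-free programs is not recursively enumerable. This holds for linear two-agent programs whose sweeps have two knives, and in whose executions each point lies in at most two tracks. It remains true if valuations must have positive, piecewise constant densities.*

So no computable translation of these programs into a logic with recursively enumerable validity is sound and complete for envy-freeness. The proof uses only sweeps in the style of Austin: one agent slides a window of constant value, and the other calls "stop".

## 7 Related Work

**Verifying cake-cutting.** The base language, the constraint-based approach, and the sweep-free case of Lemma 4.1 come from [4]. The closest result is the reduction to linear arithmetic in [3]. It replays a discrete execution on simple valuations, adapting an idea of Kurokawa, Lai, and Procaccia [10]. Theorem 4.4 extends this principle to executions that inspect a continuum of points.

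**Models of moving knives.** Brânzei and Nisan [6] formalize moving-knife steps and simulate them approximately with discrete queries. An outcome of their step is a zero of a trigger that changes sign, much as a free sweep may stop anywhere its guard holds. They study query complexity rather than verification.

**Hybrid systems.** The idea behind Lemma 4.2, shortcutting a trajectory inside convex cells, is known from reach-avoid problems. See Benerecetti, Faella, and Minopoli [2], and Krishna et al. [9]. We prove the form we need, for merely continuous paths and sets with parameters. The undecidability result in [9] concerns finitely many switches among finitely many directions, whereas our paths may use a whole convex cone. Brihaye et al. [7] prove NEXPTIME-completeness of time-bounded reachability for rectangular automata with non-negative rates, a related model with discrete transitions. Our hardness proof uses the standard encoding of a tape by real numbers [12].

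## 8 Conclusion and Future Directions

We have extended sound and complete constraint generation to single-pass moving-knife protocols, and shown that a second pass makes verification undecidable. We have not implemented the translation.

**Verifying progress.** Our results concern executions that finish. Checking that a motion exists for every valuation set requires a quantifier alternation that we do not handle.

**Restricted overlap.** Theorem 6.2 leaves room for decidable classes in which tracks overlap in a controlled way. Finding one that permits repeated coupled Austin steps on the same piece would be useful.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 4.1

(a) An execution evaluates each occurrence at most once. Make the evaluated occurrences active and let $\rho_u$ be their values. Set their samples to $\gamma$ at the relevant positions: the ends of the queried interval, or a knife's start and stop. Set all other variables to $0$ or false. Since $V_a[l,r]=\gamma_a(r)-\gamma_a(l)$, each active clause follows from the rule applied at that occurrence.

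(b) For an active $u$, let $\sigma_u$ map each variable in scope to the $\rho$ of its defining expression. We show by structural induction that $u$ evaluates to $\rho_u$ in $\sigma_u$.

The children needed by the rule for $u$ are exactly its active children, so the induction hypothesis applies to them. For a let-binding, the environment of the body is $\sigma_u$ extended with $\rho_1$, as the rule requires. For the other standard constructs and for divide, the clause supplies the result and the side conditions. For eval and mark, the samples lie on $\gamma$, so $q_a-p_a=V_a[p_0,q_0]$. For a sweep, the clause gives conditions 1 and 3 for the assumed motion, and condition 2 is a hypothesis. ∎

### A.2 Proof of Lemma 4.2

The *sign vector* of a point lists the signs of $h_1,\dots,h_m$ there. It determines the truth of $\theta$.

**Counting sign vectors.** Let $f(m,d)$ be the largest possible number of sign vectors. The points with a given sign vector form a convex cell. A new function splits a cell into at most three parts, and only if it is nonconstant and its zero hyperplane meets the cell. Therefore
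$$f(m,d)\le f(m-1,d)+2f(m-1,d-1).$$
With $f(0,d)=f(m,0)=1$, induction gives $f(m,d)\le(2m+1)(2m-1)^{d-1}\le M$ for $m,d\ge1$.

**From a path to a solution.** Let $z$ be the path, and put $t_0=0$. Suppose $t_i<1$. There are finitely many sign vectors, so some sign vector $s_i$ occurs at times greater than $t_i$ and arbitrarily close to it. Let $t_{i+1}>t_i$ be the supremum of the times at which $s_i$ occurs. Choose $t_i'\in(t_i,t_{i+1}]$ at which it occurs.

The vector $s_i$ never occurs after $t_{i+1}$, whereas every later $s_j$ does. So the $s_i$ are distinct, and $t_r=1$ for some $r\le M$. Set $w_{2i}=z(t_i)$ and $w_{2i+1}=z(t_i')$ for $i<r$, and let all remaining vertices be $q$.

The vertices lie on the path in order, which gives the first two groups of conditions. Both $w_{2i}$ and $w_{2i+2}$ lie in the closure of the cell of $w_{2i+1}$. A function that is strictly positive or negative at either of them therefore has that sign on the cell. This gives the third group.

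**From a solution to a path.** The polygon is $C$-monotone because $C$ is a convex cone. Each edge joins an odd vertex $w_i$ to a neighbor $w_{i'}$. The third group says that $h(w_{i'})$ is either zero or has the sign of $h(w_i)$. So every point $(1-\lambda)w_{i'}+\lambda w_i$ with $0<\lambda\le1$ has the sign vector of $w_i$, and satisfies $\theta$. The vertices satisfy $\theta$ by the second group. ∎

### A.3 Proof of Theorem 4.3

Let $\gamma$ be the curve of the execution, and take the model from Lemma 4.1(a).

We claim that $G(\gamma(x))$ holds for all $x$. The first conjunct holds because active samples lie on $\gamma$. For the second, let $x$ lie between the start (included) and the stop (excluded) of an active solo sweep. By the intermediate value theorem, $x=\xi(t)\ne\xi(1)$ for some $t$, so the guard holds at $x$. This proves the claim, and Lemma 4.2 makes $\mathrm{Path}(G,K,\mathbf0,\mathbf1)$ satisfiable.

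For an active coupled sweep $u$ with motion $\xi$, put $z(t)=(\gamma(\xi_j(t)))_j$. This is a $C_u$-monotone path from $p_u$ to $q_u$, and each block satisfies $G$. If $z(t)\neq q_u$, then $\xi(t)\ne\xi(1)$, so $\varphi_u(z(t))$ holds. Thus $\theta_u$ holds throughout, and Lemma 4.2 applies again.

The path formulas use disjoint fresh variables, so their solutions combine into a model of $c(e)$. Its tracks are those of the execution, which proves the statement about $\mathrm{sep}(e)$. ∎

### A.4 Proof of Theorem 4.4

Fix a model. By Lemma 4.2 and Section 2.1, the solution of $\mathrm{Path}(G,K,\mathbf0,\mathbf1)$ defines a piecewise linear curve $\gamma^*$ satisfying $G$ everywhere. Any curve satisfying $G$ passes through every active sample $s$, as one sees by applying $G$ at position $s_0$.

**Building the valuations.** For each active coupled sweep $u$, Lemma 4.2 gives a $C_u$-monotone polygonal path $z_u$ from $p_u$ to $q_u$ that satisfies $\theta_u$. Its block $z_u^j$ is a $\delta_jK$-monotone polygonal path from $p^j$ to $q^j$. It therefore defines a nondecreasing piecewise linear function $g_{u,j}$ on the closed interval between $p^j_0$ and $q^j_0$. This function satisfies $G$. It agrees with $\gamma^*$ at both ends, because $p^j$ and $q^j$ are active samples.

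Define $\gamma$ to be $g_{u,j}$ on the track of knife $(u,j)$, and $\gamma^*$ outside all these tracks. By $\mathrm{sep}(e)$, this is well defined. An endpoint of a nonempty track cannot lie in another track, since the two open intervals would then meet. So $\gamma$ is obtained by replacing non-overlapping arcs of $\gamma^*$ with monotone arcs having the same endpoints.

It follows that $\gamma$ is a curve satisfying $G$ everywhere, and hence passes through every active sample. Its breakpoints come from the vertices of the polygons, so there are $N^{O(kn)}$ of them.

**Building the motions.** For a free or solo sweep, move in a straight line from start to stop. Condition 2 is trivial for a free sweep. For a solo sweep it follows from the second conjunct of $G$.

For a coupled sweep, let $\xi_j(t)$ be coordinate $0$ of $z^j_u(t)$. Then $z_u^j(t)=\gamma(\xi_j(t))$ for all $t$. Inside the track this is the definition of $\gamma$. At its ends, and for a knife that does not move, $z_u^j(t)$ is an active sample and so lies on $\gamma$. If $\xi(t)\ne\xi(1)$, then $z_u(t)\ne q_u$, and $\theta_u$ gives $\varphi_u(z_u(t))$. This is condition 2.

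Lemma 4.1(b) now yields an execution with result $v$. It is single-pass by $\mathrm{sep}(e)$. ∎

### A.5 Proof of Theorem 6.1

Satisfiability of quantifier-free linear real arithmetic is in NP. The upper bounds follow from Corollary 4.5(b) and the time bound $N^{O(kn)}$.

**Encoding a machine.** Fix a nondeterministic one-tape machine for a NEXPTIME-complete language. On a given input, it halts in fewer than $L=2^\ell$ steps, where $\ell\ge1$ is polynomial in the input length. Let its alphabet be $\{0,\dots,b-1\}$, with blank $0$.

Encode a configuration as a point of $[0,1]^3$: a nonzero rational for the state, and a number $\sum_i w_ib^{-i}$ for each half $w_1w_2\cdots$ of the tape. A half-tape with code $r$ begins with $w$ exactly when $w\le br<w+1$. Popping $w$ gives $br-w$, and pushing $w$ gives $(w+r)/b$.

We can therefore write a polynomial-size linear formula $R(r,r')$ that takes $0$ to the initial configuration, takes each configuration to its successors, and lets accepting configurations repeat. Let $\mathit{Acc}(r)$ test for an accepting state. The input is accepted if and only if
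$$\exists\, r_0,\dots,r_L:\qquad r_0=0,\qquad R(r_i,r_{i+1})\ \text{ for all } i<L,\qquad \mathit{Acc}(r_L).\tag{1}$$

**Encoding a run as a path.** Use $d=2\ell+13$ coordinates: a clock $\tau$, numbers $g_i^\pm$ for $1\le i\le\ell$, and vectors $X^\pm,Y^\pm\in\mathbb R^3$. Abbreviate
$$h_0=\tau/L,\qquad h_i=g_i^+-g_i^-,\qquad X=X^+-X^-,\qquad Y=Y^+-Y^-.$$
Let $\Theta$ be the conjunction of the following:

- (i) every coordinate is at most $L$;
- (ii) $h_i=\min(2h_{i-1},\,2-2h_{i-1})$ for $1\le i\le\ell$;
- (iii) $X_j^++X_j^-=\tau+h_\ell$ and $Y_j^++Y_j^-=\tau-h_\ell$ for $j=1,2,3$;
- (iv) $h_\ell=1\Rightarrow R(Y,X)$, and $h_\ell=0\wedge\tau>0\Rightarrow R(X,Y)$.

We claim that (1) holds if and only if some continuous, coordinatewise nondecreasing path starts at $0$, satisfies $\Theta$ throughout, and ends with $\tau=L$ and $\mathit{Acc}(Y)$.

Suppose such a path exists. By (ii) and induction, $h_i$ is the distance from $2^i\tau/L$ to the nearest even integer. So $\tau-h_\ell$ is constant while $\tau\in[2i,2i+1]$. Two nondecreasing quantities with constant sum are both constant, so (iii) freezes $Y$ during this phase. In the same way, $X$ is frozen while $\tau\in[2i+1,2i+2]$.

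Put $r_0=0$. For $1\le i\le L$, choose a time with $\tau=i$, and let $r_i$ be the value there of $X$ if $i$ is odd, and of $Y$ if $i$ is even. At that time the other vector still equals $r_{i-1}$, so (iv) gives $R(r_{i-1},r_i)$. Choosing the final time for $i=L$ gives $\mathit{Acc}(r_L)$.

Conversely, suppose (1) holds. Parametrize the path by $\tau\in[0,L]$ and define the $h_i$ by (ii). Start with $X=Y=0$. Move $X$ linearly to $r_{2i+1}$ during $[2i,2i+1]$, and $Y$ linearly to $r_{2i+2}$ during $[2i+1,2i+2]$, holding each fixed otherwise. Set
$$g_i^\pm=\frac{\tau\pm h_i}{2},\qquad X_j^\pm=\frac{\tau+h_\ell\pm X_j}{2},\qquad Y_j^\pm=\frac{\tau-h_\ell\pm Y_j}{2}.$$
The functions $h_i,X_j,Y_j$ have slopes in $[-1,1]$. Moreover, $\tau+h_\ell$ has slope $2$ whenever $X$ moves, and $\tau-h_\ell$ has slope $2$ whenever $Y$ moves. So all coordinates are nondecreasing. They start at $0$ and stay at most $L$, and (ii)–(iv) hold by construction. This proves the claim.

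**The programs.** Each program runs one sweep with $\mathsf{while}\ \Theta\ \mathsf{until}\ \Theta$. If $\tau=L$ and $\mathit{Acc}(Y)$ hold afterwards, it gives the whole cake to agent 1. Otherwise it gives everyone a degenerate interval. Only the first outcome has envy.

For one knife, use $d$ agents and a knife $x\uparrow0$, and read coordinate $a$ as $L\,F_a(x)$. An execution with envy gives a path as in the claim. Conversely, such a path, scaled by $1/L$, defines $F_1,\dots,F_d$ on $[0,1/2]$. Extend these linearly to reach $1$ at $x=1$, and stop the knife at $1/2$.

For two agents, use knives $x_j\uparrow(j-1)/d$ for $1\le j\le d$, and read coordinate $j$ as $L(dx_j-j+1)$. Executions with envy again correspond to paths as in the claim. By (i), knife $j$ stays in $[(j-1)/d,\,j/d]$, so the program is single-pass. ∎

### A.6 Proof of Theorem 6.2

For $A,\alpha>0$, let $[A:\alpha]$ be the largest integer $r$ with $r\alpha<A$. We first show that a sweep can compare two such integers.

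**The window test.** Given a fixed interval $I=[l,l']$, the test $W(A,\alpha,B,\beta)$ first checks that
$$0<\alpha<A=V_1(I),\qquad 0<\beta<B=V_2(I),$$
and returns false if this fails. Otherwise it runs
$$\mathsf{sweep}\ (x\uparrow l,\ y\uparrow\mathsf{mark}_1(l,\alpha))\ \mathsf{keep}\ V_1[x,y]=\alpha\ \mathsf{stop}\ V_2[x,y]\le\beta\vee y=l'$$
and returns whether $V_2[x,y]>\beta$ at the end. Both knives stay in $I$.

**Lemma A.1.**

*(a) If the test returns true, then $[A:\alpha]\le[B:\beta]$.*

*(b) Let $A,\alpha,B,\beta>0$, let $A/\alpha>1$ be a non-integer, and suppose $[A:\alpha]\le[B:\beta]$. Then the test returns true for some positive, piecewise constant densities on $I$ with masses $A$ and $B$.*

*Proof.* Put $r=[A:\alpha]\ge1$.

(a) The motion $(x(t),y(t))$ has $V_2[x,y]>\beta$ throughout, and it ends with $y=l'$. Let $t_1=0$. Suppose $i<r$ and $V_1[l,x(t_i)]=(i-1)\alpha$. Then
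$$V_1[l,y(t_i)]=i\alpha<A-\alpha=V_1[l,x(1)].$$
So $x(t_i)<y(t_i)<x(1)$, and there is a time $t_{i+1}$ with $x(t_{i+1})=y(t_i)$. The windows at times $t_1,\dots,t_r$ are consecutive subintervals of $I$, each worth more than $\beta$ to agent 2. Hence $r\beta<B$.

(b) Give agent 1 constant density on $I$, so that windows have length $\lambda=|I|\alpha/A$. Write $|I|=r\lambda+\kappa$ with $0<\kappa<\lambda$. Since $r\beta<B$, we can choose $\varepsilon>0$ with $(B-\varepsilon)/r>\max(\beta,\varepsilon)$.

Give agent 2 a $\lambda$-periodic density, starting at $l$, with mass $(B-\varepsilon)/r$ per period. Spread mass $\varepsilon$ evenly over the initial length $\kappa$ of each period, and the rest evenly over the remainder. The total mass on $I$ is $B$. Every window has mass $(B-\varepsilon)/r>\beta$, so the window slides to the end of $I$ and the test returns true. ∎

To *test $[A:\alpha]=[B:\beta]$*, run $W(A,\alpha,B,\beta)$ and $W(B,\beta,A,\alpha)$ on two fresh intervals. Success implies that all four numbers are positive and that the equality holds. Conversely, success can be arranged if the numbers are positive and both ratios are non-integers greater than $1$ with the same integer part.

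**Encoding equations.** By Matiyasevich's theorem [11], the Diophantine equations with no solution in positive integers do not form a recursively enumerable set. After moving negative terms across and naming intermediate results, we may assume a system of equations of the forms
$$z_i=1,\qquad z_i+z_j=z_h,\qquad z_iz_j=z_h .$$

The program splits the cake into finitely many fixed intervals: one per window test, one per real unknown, and one spare. It reads each unknown as agent 1's value for the corresponding interval. The unknowns are a unit $\omega$, numbers $Z_i$, and the auxiliaries introduced below. The program checks that $0<\omega<Z_i$ for all $i$. We interpret $z_i$ as the positive integer $[Z_i:\omega]$.

Let $T_i(\beta,D,\eta)$ be the pair of tests
$$[D:\beta]=[Z_i:\omega],\qquad [D+\beta-\eta:\beta]=[Z_i:\omega].$$
Success implies $z_i\beta<D$ and $D+\beta-\eta\le(z_i+1)\beta$, that is,
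$$z_i\beta<D\le z_i\beta+\eta.\tag{2}$$
So $T_i$ multiplies a real number by the integer $z_i$, up to a chosen error. Each equation is tested as follows, with its own auxiliaries $D,D',\eta$.

- For $z_i=1$, check $Z_i<2\omega$.
- For $z_i+z_j=z_h$, run $T_i(\omega,D,\omega/2)$ and $T_j(\omega,D',\omega/2)$, and test $[D+D':\omega]=[Z_h:\omega]$.
- For $z_iz_j=z_h$, test $[\omega/2:\eta]=[Z_j:\omega]$, run $T_i(\omega,D,\eta)$ and $T_j(D,D',\omega/2)$, and test $[D':\omega]=[Z_h:\omega]$.

If everything succeeds, the program gives the whole cake to agent 1. Otherwise it runs Cut-Choose, which is envy-free. The program is linear. Different window tests use different intervals, so each point lies in at most two tracks.

**Envy implies a solution.** Suppose all checks succeed. The equations $z_i=1$ hold because $\omega<Z_i<2\omega$. For a sum, (2) gives
$$(z_i+z_j)\omega<D+D'\le(z_i+z_j+1)\omega,$$
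so $z_h=z_i+z_j$. For a product, the first test gives $z_j\eta<\omega/2$. Applying (2) twice,
$$z_iz_j\omega<D'\le z_jD+\omega/2\le z_iz_j\omega+z_j\eta+\omega/2<(z_iz_j+1)\omega,$$
so $z_h=z_iz_j$.

**A solution implies envy.** Given a solution, put $Z_i=(z_i+\tfrac12)\omega$. The pair $T_i(\beta,D,\eta)$ can be made to succeed whenever $0<\eta<\beta$ and $D=z_i\beta+\eta/2$. Indeed, both $D/\beta$ and $(D+\beta-\eta)/\beta$ then lie strictly between $z_i$ and $z_i+1$.

For a sum, take $D=(z_i+\frac14)\omega$ and $D'=(z_j+\frac14)\omega$. Then $(D+D')/\omega=z_h+\frac12$. For a product, take
$$\eta=\frac{\omega}{2z_j+1},\qquad D=z_i\omega+\frac\eta2,\qquad D'=z_jD+\frac\omega4 .$$
Then $\omega/(2\eta)=z_j+\frac12$, $\ \eta<\omega$, $\ \omega/2<D$, and $z_h<D'/\omega<z_h+\frac12$.

Lemma A.1(b) now supplies densities on every test interval. On the interval of each unknown, give both agents constant density, with mass equal to that unknown. All these masses are positive and proportional to $\omega$. For small $\omega$, each agent's total is below $1$, and the spare interval takes the rest. The resulting densities are positive and piecewise constant, all tests succeed, and agent 2 envies agent 1.

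Thus the program is envy-free exactly when the system has no solution. This holds both over all valuations and over those with positive, piecewise constant densities. ∎
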